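\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Infinite Horizon Mean-Field Linear Quadratic Problems with Jumps: When Do the Optimal Values Determine the Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an infinite horizon mean-field linear-quadratic problem with jumps, bounded deterministic time-varying coefficients and an exponential factor $e^{2Ks}$ in the cost, under the standard positivity condition. The state equation is known. We ask whether the value function at one initial time $t>0$, observed as $K$ varies, determines the later cost weights. Firstly, if the control weights and the cross terms are known, then the values along a M\"untz sequence of exponents determine the state weights. Secondly, suppose that there are no cross terms, that the state weights are uniformly positive definite, and that the control enters only the drift, with $BR^{-1}B^\top$ and its mean-field counterpart Lipschitz and uniformly positive definite. Then the same data determine these two matrices together with the state weights. Finally, control in the noise can destroy this joint uniqueness. For a scalar time-invariant state equation, without mean-field or cross terms, real analytic weights near a constant pair are determined if and only if a dimensionless noise level $\eps$ satisfies $\eps^2<(71+17\sqrt{17})/64$.
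\end{abstract}

\noindent{\bf Keywords:} infinite horizon, mean-field linear-quadratic control, jumps, inverse problem, Riccati equation

\noindent{\bf AMS Mathematics Subject Classification.} 49N45, 93E20, 49N10, 34A55

\section{Introduction}

This paper deals with an inverse problem of infinite horizon linear quadratic (LQ, for short) stochastic control. We work in the model of Wei, Xu and Yu \cite{WXY}. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ carry a Brownian motion $(W_1,\dots,W_d)$, $d\ge1$, and Poisson random measures $\mu_1,\dots,\mu_l$ on $\R^+\times E$, where $E=\R^l\setminus\{0\}$. These processes are independent and $\mathbb F$ is their augmented filtration. The compensated measures are $\widetilde\mu_j(ds,de)=\mu_j(ds,de)-\rho_j(de)ds$.

Fix an initial time $t>0$. For $\xi\in L^2_{\mathcal F_t}(\Omega;\R^n)$ and an $\R^m$-valued control $u(\cdot)$, the state equation is
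\begin{equation}\label{state}
\left\{\begin{aligned}
dx(s)={}&\big(Ax+\bar A\E[x]+Bu+\bar B\E[u]\big)ds
+\sum_{i=1}^d\big(C_ix+\bar C_i\E[x]+D_iu+\bar D_i\E[u]\big)dW_i(s)\\
&+\sum_{j=1}^l\int_E\big(M_jx(s-)+\bar M_j\E[x(s-)]+N_ju+\bar N_j\E[u]\big)\widetilde\mu_j(ds,de),\qquad s\ge t,\\
x(t)={}&\xi,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
\begin{aligned}
J^K(\xi;u(\cdot))=\frac12\E\int_t^\infty e^{2Ks}\Big(&\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle\\
&+\langle\bar Q\E[x],\E[x]\rangle+2\langle\bar S\E[x],\E[u]\rangle+\langle\bar R\E[u],\E[u]\rangle\Big)ds.
\end{aligned}
\end{equation}
All coefficients are deterministic functions of $s$, and the jump coefficients also depend on $e$. The assumptions are given in Section 2. In \cite{WXY}, as in the earlier paper \cite{WY}, the exponent $K$ is a parameter which may take any value below a dissipation constant $\kappa$. So one system has a whole family of value functions
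$$V^K(\xi):=\inf_{u(\cdot)}J^K(\xi;u(\cdot)),\qquad K<\kappa.$$
Each of them amounts to only two matrices. But the family depends on one real variable, just as the time-varying weights do. This suggests the following question.

\medskip
\noindent{\bf Problem (Inv).} Suppose that \eqref{state} is known, and that $V^K(\cdot)$ is known for a set of exponents $K$. Are the weights in \eqref{cost} determined on $[t,\infty)$?
\medskip

For a fixed control, the cost is a Laplace transform in $K$. The optimal control changes with $K$, however, so the problem is nonlinear. We obtain three results.

The first one (Theorem \ref{T1}) holds for the full model. If $R,\bar R,S,\bar S$ are known, then $Q,\bar Q$ are determined by the values along any sequence $K_j\downarrow-\infty$ with $\sum_j(1+|K_j|)^{-1}=\infty$. Moreover, two choices of $Q,\bar Q$ agree on $(t,T)$ if and only if their values differ by $O(e^{2KT})$ as $K\to-\infty$.

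It may seem that this uses up the data. The second result (Theorem \ref{T2}) shows that the same data can determine twice as many functions. Suppose that there are no cross terms, that the control does not enter the noise, and that the nondegeneracy and Lipschitz conditions in Assumption (H$_2$) hold. Then, for $m=n$, all four weights $Q,\bar Q,R,\bar R$ are determined. The proof continues the value analytically beyond $\kappa$, up to $K=+\infty$, where the state and control weights exchange their roles.

The third result (Theorem \ref{T3}) shows that control in the noise can obstruct such a continuation, and finds the exact threshold in a scalar time-invariant model. For instance, let $dx=u\,ds+u\,dW$, with no mean-field or cross terms in the cost. Then real analytic weights $(Q,R)$ near a constant pair $(Q_0,R_0)$ are determined by the values if and only if
$$\frac{Q_0}{R_0}<\frac{71+17\sqrt{17}}{64}=2.2045\ldots$$
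Above this number, every small continuous change of $R$ can be compensated exactly, for all $K<\kappa$ at once, by a small change of $Q$.

Let us compare with earlier work. Inverse optimal control goes back to Kalman \cite{Kal}. For stochastic and mean-field versions, see \cite{Nak,CLW,Gun,LL}. In those papers the data are optimal feedbacks or trajectories. Cao, Cohen and Szpruch \cite{CCS} use optimal policies at two discount rates to identify a time-independent reward in entropy-regularized problems. In Problem (Inv), the unknowns are functions on a half-line and nothing is observed after time $t$. We have not found this problem in the literature.

The closest results come from inverse spectral theory. For $dx=u\,ds$ and $R=1$, the value is essentially the Weyl function of a Schr\"odinger operator. The local part of Theorem \ref{T1} is then a case of Simon's local Borg--Marchenko theorem \cite{Sim}; see \cite{GSi,GSa} for matrix potentials and Dirac systems, and \cite{Hor} for M\"untz conditions. The recovery of two coefficients from both signs of the spectral parameter is familiar for energy-dependent potentials \cite{JJ}. These results concern linear differential equations, whose Riccati equations have the classical form. The Riccati equation of \eqref{state}--\eqref{cost} is in general not of that form. With control in the noise, it is an Abel equation already in dimension one. We therefore argue directly on the nonlinear equation. Two tools are adapted from the spectral setting. Our energy identity is in the spirit of the nonlinear Plancherel formula of layer stripping \cite{SWG}, and the construction in Lemma \ref{super} is modelled on the $A$-equation of \cite{Sim}. We know of no counterpart of the threshold.

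Section 2 represents the value by a Riccati equation with a complex parameter and proves the energy identity. Section 3 treats the three cases of Problem (Inv) and ends with an example.

\section{Preliminaries}

Matrices and pairs of matrices carry the Frobenius norm $|\cdot|$. Products, inverses and inequalities of pairs are taken componentwise. We write $\Gamma\gg0$ if $\Gamma(s)\ge cI$ for some $c>0$ and almost all $s$. The letters $c,C$ denote positive constants which may change from line to line.

As in \cite{Yong,WXY}, we split a random variable into $\xi^{(1)}:=\xi-\E[\xi]$ and $\xi^{(2)}:=\E[\xi]$. For each coefficient $\Gamma$ we put $\Gamma^1:=\Gamma$ and $\Gamma^2:=\Gamma+\bar\Gamma$. Also, $\mathbf Q:=(Q^1,Q^2)$. The next two conditions are assumed for every problem in this paper.

\medskip
\noindent{\bf Assumption (H$_1$).} All coefficients are deterministic, measurable and bounded in $s$, the jump coefficients being bounded in $L^2(E,\rho_j)$. The matrices $Q^\iota,R^\iota$ are symmetric.

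\medskip
\noindent{\bf Condition (PD).} For $\iota=1,2$, we have $R^\iota\gg0$ and $Q^\iota-(S^\iota)^\top(R^\iota)^{-1}S^\iota\ge0$.
\medskip

For a symmetric $n\times n$ matrix $X$, let $\Pi^\iota_{xx}(X)$, $\Pi^\iota_{ux}(X)$ and $\Pi^\iota_{uu}(X)$ be the upper left, lower left and lower right blocks of
$$\sum_{i=1}^d(C_i^\iota,D_i^\iota)^\top X(C_i^\iota,D_i^\iota)+\sum_{j=1}^l\int_E(M_j^\iota,N_j^\iota)^\top X(M_j^\iota,N_j^\iota)\rho_j(de).$$
Let $\kappa$ be the largest number such that, for $s\ge t$,
$$A^2+(A^2)^\top\le-2\kappa I,\qquad A^1+(A^1)^\top+\Pi^1_{xx}(I)\le-2\kappa I.$$
Let $L^{2,K}$ be the space of progressively measurable processes with $\E\int_t^\infty e^{2Ks}|\varphi(s)|^2ds<\infty$. The admissible controls are its $\R^m$-valued elements, taken in predictable versions. The only result we need from \cite{WXY} is the following form of its Lemma 2.2.

\begin{lemma}\label{cited}
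Let $K<\kappa$, and add a term $b(\cdot)\in L^{2,K}$ to the drift of \eqref{state}. Then the solution belongs to $L^{2,K}$ and is a bounded linear function of $(\xi,u(\cdot),b(\cdot))\in L^2_{\mathcal F_t}\times L^{2,K}\times L^{2,K}$.
\end{lemma}

\begin{lemma}\label{analytic}
If $S=\bar S=0$, then $K\mapsto V^K(\xi)$ is real analytic on $(-\infty,\kappa)$.
\end{lemma}

\begin{proof}
The processes $X_K=e^{K(s-t)}x$ and $U=e^{K(s-t)}u$ solve \eqref{state} with $A+KI$ in place of $A$. Let $\mathcal G_K$ map an added drift term to the solution of this equation with $\xi=0$ and $U=0$. It is bounded on $L^{2,0}$ by Lemma \ref{cited}. For fixed $(\xi,U)$ we have $X_{K'}=X_K+(K'-K)\mathcal G_KX_{K'}$. By the Neumann series, the operator $(\xi,U)\mapsto X_K$ is analytic in $K$. Hence
$$J^K=\langle\mathcal M_KU,U\rangle+2\langle b_K,U\rangle+c_K$$
on $L^{2,0}$, with analytic coefficients. Since there are no cross terms, (PD) makes $\mathcal M_K$ coercive. Thus $V^K(\xi)=c_K-\langle\mathcal M_K^{-1}b_K,b_K\rangle$ is analytic.
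\end{proof}

\subsection{The Riccati equation with a complex parameter}

For a pair $P=(P^1,P^2)$ of complex symmetric matrices, define
$$\begin{aligned}
&(\mathcal LP)^\iota:=P^\iota A^\iota+(A^\iota)^\top P^\iota+\Pi^\iota_{xx}(P^1),\\
&\mathcal S^\iota:=S^\iota+(B^\iota)^\top P^\iota+\Pi^\iota_{ux}(P^1),\qquad
\mathcal R^\iota:=R^\iota+\Pi^\iota_{uu}(P^1),\\
&F^\iota(s,P):=Q^\iota+(\mathcal LP)^\iota-(\mathcal S^\iota)^\top(\mathcal R^\iota)^{-1}\mathcal S^\iota .
\end{aligned}$$
There are constants $r_0,C_0,L>0$, independent of $s$, with the following properties. On the ball $|P|\le r_0$, the map $F(s,\cdot)$ is holomorphic, bounded by $C_0$ and $L$-Lipschitz. For real $P$ in this ball, $\mathcal R^\iota$ is uniformly positive definite. When two problems are compared, we use common constants. The Riccati equation is
\begin{equation}\label{ric}
\dot P(s)=zP(s)-F(s,P(s)),\qquad s\ge t.
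\end{equation}
For a real pair, put $P[\xi]:=\sum_\iota\E\langle P^\iota\xi^{(\iota)},\xi^{(\iota)}\rangle$. This quadratic form determines $P$: take $\xi=y$ and $\xi=W_1(t)y$ with $y\in\R^n$. This is our only use of $t>0$.

For $\nu>0$, let $H_\nu$ be the Hardy space of holomorphic functions on $\{\Re z>\nu\}$ with
$$\|f\|_\nu^2:=\sup_{a>\nu}\frac1{2\pi}\int_\R|f(a+iy)|^2dy<\infty.$$
By the Paley--Wiener theorem, these are exactly the transforms $f(z)=\int_0^\infty e^{-z\alpha}f^\vee(\alpha)d\alpha$ with $e^{-\nu\alpha}f^\vee\in L^2(0,\infty)$, and $\|f\|_\nu^2=\int_0^\infty e^{-2\nu\alpha}|f^\vee(\alpha)|^2d\alpha$.

\begin{lemma}\label{small}
There is $\nu_0>0$ such that, for $\Re z>\nu_0$, equation \eqref{ric} has exactly one solution $P(s,z)$ with $\sup_s|P|\le r_0$. We call it the small solution. It is holomorphic in $z$, and $\sup_s\|P(s,\cdot)\|_{\nu_0}<\infty$. For $2K<-\nu_0$,
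\begin{equation}\label{value}
V^K(\xi)=\tfrac12e^{2Kt}P(t,-2K)[\xi].
\end{equation}
\end{lemma}

\begin{proof}
A solution with values in the ball is the same as a fixed point of
$$P\longmapsto\int_s^\infty e^{-z(r-s)}F(r,P(r))dr.$$
If $\nu_0\ge\max\{2L,C_0/r_0\}$, this map is a $\frac12$-contraction of $\{\sup_s|P|\le r_0\}$. The iterates $P_k$ starting from $0$ are holomorphic in $z$ and converge uniformly. Split $F(r,P_k)$ into $F(r,0)$ and a remainder. Minkowski's inequality gives
$$\sup_s\|P_{k+1}(s,\cdot)\|_{\nu_0}\le\frac{C_0}{\sqrt{2\nu_0}}+\frac12\sup_s\|P_k(s,\cdot)\|_{\nu_0}.$$
The bound for $P$ follows from Fatou's lemma.

Now take also $\nu_0>-2\kappa$, and let $z=-2K$. Then $P$ is real. Put $\Theta^\iota:=-(\mathcal R^\iota)^{-1}\mathcal S^\iota$. Apply It\^o's formula to $e^{2Ks}P(s)[x(s)]$ on $[t,T]$ and complete the square. The mixed terms between $\iota=1$ and $\iota=2$ have expectation zero. Since $x\in L^{2,K}$, the term at $T$ tends to zero along a sequence $T\to\infty$. We get
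$$2J^K(\xi;u(\cdot))=e^{2Kt}P(t)[\xi]+\sum_{\iota=1}^2\E\int_t^\infty e^{2Ks}\big|(\mathcal R^\iota)^{1/2}(u^{(\iota)}-\Theta^\iota x^{(\iota)})\big|^2ds.$$
The gains $\Theta^\iota$ are bounded independently of $K$. So the feedback $u(s)=\sum_\iota\Theta^\iota x^{(\iota)}(s-)$ gives $\E|x(s)|^2\le Ce^{cs}$ with $c$ independent of $K$. It is admissible once $\nu_0>c$, and \eqref{value} follows.
\end{proof}

From now on, we compare two problems with the same state equation. A tilde marks the second problem and a hat marks a difference, as in $\widehat{\mathbf Q}=\mathbf Q-\widetilde{\mathbf Q}$.

\begin{definition}\label{same}
The two problems have \emph{the same values} if $V^{K_j}(\cdot)=\widetilde V^{K_j}(\cdot)$ along some \emph{M\"untz sequence}, that is, a sequence $\kappa>K_1>K_2>\cdots\to-\infty$ with $\sum_j(1+|K_j|)^{-1}=\infty$.
\end{definition}

\begin{remark}\label{blaschke}
In this case, the bounded holomorphic function $\widehat P(t,\cdot)$ vanishes at $-2K_j$ for all large $j$. These points violate the Blaschke condition of the half-plane, so $\widehat P(t,\cdot)\equiv0$. Suppose in addition that there are no cross terms. Then, by Lemma \ref{analytic}, having the same values is equivalent to $V^K=\widetilde V^K$ for all $K<\kappa$, and also to this equality on some open interval of exponents.
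\end{remark}

\subsection{An energy identity}

\begin{lemma}\label{energy}
Let $h(s)$ be bounded and measurable, and let $f(s,z)$ be measurable with $\sup_s\|f(s,\cdot)\|_\nu<\infty$. For $\Re z>\nu$, let $\Delta(\cdot,z)$ be the bounded solution of
$$\dot\Delta=z\Delta-h(s)-f(s,z),\qquad s\ge t.$$
Then $\mathcal E(s):=\|\Delta(s,\cdot)\|_\nu^2$ is bounded and locally absolutely continuous, and
\begin{equation}\label{en}
\dot{\mathcal E}(s)=2\nu\mathcal E(s)-|h(s)|^2-2\Re\langle f(s,\cdot),\Delta(s,\cdot)\rangle_\nu\qquad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta(s,z)=\int_s^\infty e^{-z(r-s)}(h(r)+f(r,z))dr$, so $\mathcal E$ is bounded by Minkowski's inequality. By Fubini's theorem,
$$\Delta(s,z)=\int_s^\infty e^{-z(\tau-s)}a(s,\tau)d\tau,\qquad a(s,\tau):=h(\tau)+\int_s^\tau f^\vee(r,\tau-r)dr.$$
For almost every $\tau$, the function $a(\cdot,\tau)$ is absolutely continuous, and therefore
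$$|a(s,\tau)|^2=|h(\tau)|^2+2\Re\int_s^\tau\langle f^\vee(r,\tau-r),a(r,\tau)\rangle dr.$$
Multiply by $e^{-2\nu\tau}$ and integrate over $\tau>s$. The double integral converges absolutely by the Cauchy--Schwarz inequality, and we obtain
$$e^{-2\nu s}\mathcal E(s)=\int_s^\infty e^{-2\nu r}\big(|h(r)|^2+2\Re\langle f(r,\cdot),\Delta(r,\cdot)\rangle_\nu\big)dr.$$
Differentiation gives \eqref{en}.
\end{proof}

The sign of $|h|^2$ in \eqref{en} is what matters below. It allows us to estimate forward in time without knowing $h$.

\section{The Inverse Problem with Time-varying Weights}

We study Problem (Inv) in three cases: (i) only the state weights are unknown; (ii) the control weights are unknown too, and the control does not enter the noise; (iii) both are unknown, and the control may enter the noise.

\subsection{The case of known control weights and cross terms}

\begin{theorem}\label{T1}
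Let two problems satisfy {\rm(H$_1$)} and {\rm(PD)}, and differ only in $Q,\bar Q$.

{\rm(i)} For every $\nu\ge\nu_0$,
\begin{equation}\label{planch}
\int_t^\infty e^{-2(\nu+L)(s-t)}|\widehat{\mathbf Q}(s)|^2ds\le\|\widehat P(t,\cdot)\|_\nu^2\le\int_t^\infty e^{-2(\nu-L)(s-t)}|\widehat{\mathbf Q}(s)|^2ds.
\end{equation}

{\rm(ii)} If the problems have the same values, then $\mathbf Q=\widetilde{\mathbf Q}$ a.e.\ on $(t,\infty)$.

{\rm(iii)} Let $T>t$. Then $\mathbf Q=\widetilde{\mathbf Q}$ a.e.\ on $(t,T)$ if and only if, for every $\xi$,
$$V^K(\xi)-\widetilde V^K(\xi)=O(e^{2KT})\qquad\text{as }K\to-\infty.$$
\end{theorem}

\begin{proof}
The difference $\widehat P$ satisfies the equation of Lemma \ref{energy} with $h=\widehat{\mathbf Q}$ and $f=F(s,P)-F(s,\widetilde P)$. Since $|f|\le L|\widehat P|$,
$$2(\nu-L)\mathcal E\le\dot{\mathcal E}+|\widehat{\mathbf Q}|^2\le2(\nu+L)\mathcal E.$$
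As $\mathcal E$ is bounded and $\nu>L$, integration gives (i). Then (ii) follows from Remark \ref{blaschke}.

For (iii), suppose first that $\widehat{\mathbf Q}=0$ on $(t,T)$. Gronwall's inequality gives $|\widehat P(t,z)|\le2r_0e^{-(z-L)(T-t)}$ for real $z>\nu_0$. With \eqref{value}, this is the required estimate.

Conversely, suppose that the estimate holds, and put $\varphi(z):=e^{z(T-t)}\widehat P(t,z)$ on $\Re z\ge\nu_0+1$. This function has exponential type. It is bounded on the boundary line and on the real half-axis. By the Phragm\'en--Lindel\"of theorem in the two quadrants, it is bounded. Thus $\varphi(z)/z$ belongs to $H_{\nu_0+1}$, and the inverse transform of $\widehat P(t,z)/z$ vanishes on $(0,T-t)$. This inverse transform is the primitive of $\widehat P(t,\cdot)^\vee$, so $\widehat P(t,\cdot)^\vee$ vanishes a.e.\ on $(0,T-t)$ as well. Hence $\|\widehat P(t,\cdot)\|_\nu\le Ce^{-\nu(T-t)}$, with $C$ independent of $\nu\ge\nu_0$. By \eqref{planch},
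$$\int_t^Te^{2\nu(T-s)}|\widehat{\mathbf Q}(s)|^2ds\le C.$$
Letting $\nu\to\infty$, we get $\widehat{\mathbf Q}=0$ a.e.\ on $(t,T)$.
\end{proof}

\begin{remark}
The divergence condition in Definition \ref{same} cannot be weakened in general. Take $n=1$, $dx=0$, and no mean-field or cross terms. Then $V^K(\xi)=\frac12\E[\xi^2]\int_t^\infty e^{2Ks}Q(s)ds$. If $\sum_j(1+|K_j|)^{-1}<\infty$, let $\mathcal B$ be the real Blaschke product of the right half-plane with zeros $-2K_j$. Then $\mathcal B(z)(1+z)^{-2}$ is the transform of a nonzero bounded real function $h$. Adding a small multiple of $h(s-t)$ to $Q\equiv1$ changes none of the $V^{K_j}$.
\end{remark}

\subsection{The case of unknown control weights without control in the noise}

Put $G^\iota:=B^\iota(R^\iota)^{-1}(B^\iota)^\top$ and $G:=(G^1,G^2)$.

\medskip
\noindent{\bf Assumption (H$_2$).} For $\iota=1,2$, all of $S^\iota$, $D_i^\iota$, $N_j^\iota$ vanish. Moreover, $Q^\iota\gg0$, $G^\iota\gg0$, and $G^\iota$ is Lipschitz on $[t,\infty)$.
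\medskip

The state-dependent diffusion and jump coefficients remain arbitrary. Under (H$_2$), equation \eqref{ric} with $z=-2K$ reads
\begin{equation}\label{ric2}
\dot P+2KP+\mathcal LP+\mathbf Q-PGP=0,\qquad s\ge t.
\end{equation}
We first continue its solution to all real $K$.

\begin{lemma}\label{global}
Assume {\rm(H$_2$)}. For each $K\in\R$, equation \eqref{ric2} has exactly one bounded solution $P_K\gg0$. The map $K\mapsto P_K(t)$ is real analytic on $\R$. For all sufficiently negative $K$, $P_K$ is the small solution.
\end{lemma}

\begin{proof}
Solve \eqref{ric2} backward from $P(T)=(I,I)$. Let $p_+$ and $p_-$ be the largest and the smallest of all the eigenvalues of $P^1,P^2$. They are locally Lipschitz. At almost every time, $\dot p_\pm=\langle\dot P^\iota y,y\rangle$ for a corresponding unit eigenvector $y$. As long as $P>0$, we have $0\le\Pi^\iota_{xx}(P^1)\le Cp_+I$, and hence
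\begin{equation}\label{eig}
-\dot p_+\le C+(2K+C)p_+-cp_+^2,\qquad-\dot p_-\ge c+(2K-C)p_--Cp_-^2,
\end{equation}
with $c,C$ independent of $K$ and $T$. So the solution exists on $[t,T]$, and $p_\pm$ stay between two positive constants independent of $T$. Letting $T\to\infty$ along a subsequence, we obtain a bounded solution $P\gg0$ by the Arzel\`a--Ascoli theorem. It also satisfies \eqref{eig}. If $2K+C<0$, the first inequality and boundedness give $p_+\le C/|2K+C|$. So $P$ is the small solution for sufficiently negative $K$.

Next, put $\mathcal L_KX:=2KX+\mathcal LX-XGP-PGX$. Let $\Psi(s,r)$, $s\le r$, be the backward evolution operator of $\dot X+\mathcal L_KX=0$. Without the terms $\Pi^\iota_{xx}$, this evolution would act by congruences, and those terms are positive maps. By the Duhamel series, $\Psi(s,r)$ preserves positive semidefinite pairs. Since
$$\dot P+\mathcal L_KP=-\mathbf Q-PGP\le-cP,$$
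differentiation in $r$ gives $\Psi(s,r)P(r)\le e^{-c(r-s)}P(s)$. Every real pair $X$ satisfies $-C|X|P(r)\le X\le C|X|P(r)$. Thus $\|\Psi(s,r)\|\le Ce^{-c(r-s)}$. Consequently, $X\mapsto\dot X+\mathcal L_KX$ is an isomorphism from $W^{1,\infty}(t,\infty)$ onto $L^\infty(t,\infty)$, with inverse $f\mapsto-\int_s^\infty\Psi(s,r)f(r)dr$.

If $P'\gg0$ is another bounded solution, then $X=P-P'$ satisfies $\dot X+\mathcal L_KX=-XGX$. Hence $X\ge0$, and by symmetry $X=0$. Finally, the analytic implicit function theorem in $W^{1,\infty}$ gives an analytic branch of solutions near each $K$. They remain $\gg0$, so by uniqueness they are the solutions just constructed.
\end{proof}

For large positive $K$ we use $\Sigma=P^{-1}$. With $z=2K$, equation \eqref{ric2} becomes
\begin{equation}\label{dual}
\dot\Sigma=z\Sigma-G+\mathcal H(\Sigma)+\Sigma\mathbf Q\Sigma,\qquad\mathcal H(\Sigma):=\Sigma\,\mathcal L(\Sigma^{-1})\,\Sigma.
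\end{equation}
Here $G$ has the role that $\mathbf Q$ had in \eqref{ric}. Because of the noise, $\mathcal H$ need not be holomorphic at $0$. We use instead that it is homogeneous of degree one.

\begin{lemma}\label{duallem}
Assume {\rm(H$_2$)}. After enlarging $\nu_0$, equation \eqref{dual} has a solution $\Sigma(s,z)=z^{-1}Y(s,z)$ which is holomorphic in $\Re z>\nu_0$, with $Y$ and $Y^{-1}$ uniformly bounded. For real $z>\nu_0$, $\Sigma(\cdot,z)=P_{z/2}^{-1}$.
\end{lemma}

\begin{proof}
By homogeneity, the equation for $Y$ is $\dot Y=z(Y-G)+\mathcal H(Y)+z^{-1}Y\mathbf QY$. It is satisfied by any bounded solution of
$$Y(s)=G(s)+\int_s^\infty e^{-z(r-s)}\big(\dot G-\mathcal H(Y)-z^{-1}Y\mathbf QY\big)(r)dr.$$
Choose $r_1>0$ with $G^\iota\ge2r_1I$. On the ball $\sup_s|Y-G|\le r_1$, the pair $Y^{-1}$ is bounded. So the expression in parentheses is bounded and Lipschitz in $Y$, uniformly for $\Re z\ge1$. For large $\nu_0$, the right side is a uniform contraction of this ball, and its fixed point is holomorphic in $z$. For real $z$ the fixed point is real and $\gg0$. Then $zY^{-1}=P_{z/2}$ by Lemma \ref{global}.
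\end{proof}

\begin{theorem}\label{T2}
Let two problems with the same state equation satisfy {\rm(H$_1$)}, {\rm(PD)} and {\rm(H$_2$)}. If they have the same values, then $\mathbf Q=\widetilde{\mathbf Q}$ and $G=\widetilde G$ a.e.\ on $(t,\infty)$. In particular, when $m=n$, the values determine all of $Q,\bar Q,R,\bar R$ within this class.
\end{theorem}

\begin{proof}
By Remark \ref{blaschke}, the small solutions satisfy $\widehat P(t,\cdot)\equiv0$. By Lemma \ref{global}, $P_K(t)=\widetilde P_K(t)$ for every real $K$. By Lemma \ref{duallem} and the identity theorem, $\widehat\Sigma(t,\cdot)\equiv0$ on $\Re z>\nu_0$.

On this half-plane, the two differences satisfy
$$\frac{d}{ds}\widehat P=z\widehat P-\widehat{\mathbf Q}-f_1,\qquad\frac{d}{ds}\widehat\Sigma=z\widehat\Sigma-\widehat G-f_2,$$
where $f_1,f_2$ are holomorphic in $z$ and
$$|f_1|\le L|\widehat P|+|\widetilde P|^2|\widehat G|,\qquad|f_2|\le C|\widehat\Sigma|+|\widetilde\Sigma|^2|\widehat{\mathbf Q}|.$$
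For $f_2$ we used $|\mathcal H(\Sigma)-\mathcal H(\widetilde\Sigma)|=|z|^{-1}|\mathcal H(Y)-\mathcal H(\widetilde Y)|\le C|\widehat\Sigma|$. The functions $P,\widetilde P,\Sigma,\widetilde\Sigma$ are bounded both pointwise and in $H_{\nu_0}$, uniformly in $s$. Therefore
$$\|f_1\|_{\nu_0}\le C\big(\|\widehat P\|_{\nu_0}+|\widehat G|\big),\qquad\|f_2\|_{\nu_0}\le C\big(\|\widehat\Sigma\|_{\nu_0}+|\widehat{\mathbf Q}|\big).$$
Apply Lemma \ref{energy} to both equations, and let $\mathcal E:=\|\widehat P\|_{\nu_0}^2+\|\widehat\Sigma\|_{\nu_0}^2$. Then
$$\dot{\mathcal E}\le C\mathcal E+C\sqrt{\mathcal E}\big(|\widehat{\mathbf Q}|+|\widehat G|\big)-|\widehat{\mathbf Q}|^2-|\widehat G|^2
\le C'\mathcal E-\tfrac12\big(|\widehat{\mathbf Q}|^2+|\widehat G|^2\big).$$
Since $\mathcal E(t)=0$, we get $\mathcal E\equiv0$, and then $\widehat{\mathbf Q}=\widehat G=0$ a.e. If $m=n$, then $B^\iota$ is invertible and $R^\iota=(B^\iota)^\top(G^\iota)^{-1}B^\iota$.
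\end{proof}

\subsection{The case of unknown control weights with control in the noise}

In this subsection, superscripts denote powers.

\medskip
\noindent{\bf Assumption (H$_3$).} We have $n=m=1$. All barred coefficients and $S$ vanish. The coefficients of \eqref{state} do not depend on $s$, and
$$\beta:=B+\sum_iC_iD_i+\sum_j\int_EM_jN_j\,\rho_j(de)\ne0.$$

Fix constants $Q_0,R_0>0$, and put
$$\delta:=\sum_iD_i^2+\sum_j\int_EN_j^2\,\rho_j(de),\qquad
\eps:=\frac{\delta}{|\beta|}\sqrt{\frac{Q_0}{R_0}},\qquad
\eps_*:=\frac{\sqrt{71+17\sqrt{17}}}{8}.$$

\begin{definition}
For $0<\eta<\min\{Q_0,R_0\}$, let $\mathcal W_\eta(Q_0,R_0)$ be the set of pairs $(Q,R)$ of real analytic functions on $[t,\infty)$ with $|Q-Q_0|+|R-R_0|+|\dot R|\le\eta$. We call $(Q_0,R_0)$ \emph{locally identifiable} if, for some $\eta$, no two distinct pairs in $\mathcal W_\eta(Q_0,R_0)$ have the same values.
\end{definition}

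Under (H$_3$), the two components of the small solution coincide and satisfy
$$\dot P=-(2K+\lambda)P-Q+\frac{\beta^2P^2}{R+\delta P},\qquad\lambda:=2A+\sum_iC_i^2+\sum_j\int_EM_j^2\,\rho_j(de).$$
Measure $Q,R,P$ in the units $Q_0$, $R_0$, $\sqrt{Q_0R_0}/|\beta|$. Put $\ell:=|\beta|\sqrt{Q_0/R_0}$, take $\ell(s-t)$ as the new time, and now let $z=-(2K+\lambda)/\ell$. The reference pair becomes $(1,1)$, and the equation becomes
\begin{equation}\label{scalar}
\dot P=zP-Q+\frac{P^2}{R+\eps P},\qquad s\ge0.
\end{equation}
We use these variables in the next three lemmas. By Lemma \ref{small}, solutions of \eqref{scalar} which tend uniformly to zero as $z\to+\infty$ represent the value for large $z$.

For $Q=R=1$, the constant solutions of \eqref{scalar} are parametrized by the gain $\zeta=P/(1+\eps P)$:
$$z=Z(\zeta):=\frac1\zeta-\eps-\zeta,\qquad P=p(\zeta):=\frac{\zeta}{1-\eps\zeta}.$$
At such a solution, the derivative in $P$ of the right side of \eqref{scalar} is
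$$\omega(\zeta):=Z(\zeta)+2\zeta-\eps\zeta^2=(1-\eps\zeta)\Big(\zeta+\frac1\zeta\Big).$$
Perturbations of this solution can be constructed on $\mathcal O:=\{\zeta\in\mathbb C\setminus\{0\}:\Re\omega(\zeta)>0\}$. The limit $K\to-\infty$ corresponds to $\zeta\downarrow0$. We shall see that $R$ can be read off as $\zeta\to i\infty$. So the question is whether these two ends of $\mathcal O$ are connected.

\begin{lemma}\label{geometry}
{\rm(i)} If $0<\eps<\eps_*$, then $\mathcal O$ is connected.

{\rm(ii)} If $\eps>\eps_*$, then there are a closed disc $\mathbb D\subset\{\Re w<0\}$ and a function $\zeta(w)$, holomorphic on $(\mathbb C\cup\{\infty\})\setminus\mathbb D$, with $\omega(\zeta(w))=w$ and $\zeta(\infty)=0$. It is positive for large real $w$.
\end{lemma}

\begin{proof}
The rational map $\omega$ has degree three, with a simple pole at $0$ and a double pole at $\infty$. The equation $\omega(\zeta)=w$ reads $\eps\zeta^3-\zeta^2+(w+\eps)\zeta-1=0$. Its discriminant is the negative of
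$$a_3w^3+a_2w^2+a_1w+a_0:=4\eps w^3+(12\eps^2-1)w^2+4\eps(3\eps^2-5)w+4(1+\eps^2)^2.$$
The zeros of this polynomial are the finite critical values of $\omega$. We have $a_0,a_3>0$ and
$$a_1a_2-a_0a_3=4\eps(32\eps^4-71\eps^2+1).$$
By the Routh--Hurwitz criterion, all zeros have negative real part if and only if $a_1>0$ and $a_1a_2>a_0a_3$. If all zeros have nonpositive real part, the corresponding weak inequalities hold. The roots of $32y^2-71y+1$ are $(71\pm17\sqrt{17})/64$, and $5/3$ lies between them. So all finite critical values lie in $\Re w<0$ when $\eps>\eps_*$, and at least one lies in $\Re w>0$ when $0<\eps<\eps_*$.

(i) The map $\omega$ sends each component of $\mathcal O$ properly onto the right half-plane, and the degrees add up to three. Since $\mathcal O$ contains a critical point, some component has degree at least two. There is only one such component, so it is invariant under complex conjugation. For large real $w$ the discriminant is negative, so $w$ has one real and two conjugate nonreal preimages. Our component contains at least two of these, hence both nonreal ones. Being connected, it meets the real axis. Since $\mathcal O\cap\R=(0,1/\eps)$, it contains the real preimage too. Thus it has degree three and equals $\mathcal O$.

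(ii) Choose $\mathbb D$ to contain all finite critical values. Then $\omega$ is an unbranched covering over $\mathbb C\setminus\mathbb D$. The pole at $0$ is simple, so near $w=\infty$ there is a single-valued inverse $\zeta(w)=1/w+\cdots$ with real coefficients. A large circle generates the fundamental group of $\mathbb C\setminus\mathbb D$. Hence this inverse extends to the whole set.
\end{proof}

\begin{lemma}\label{sub}
If $0<\eps<\eps_*$, then $(1,1)$ is locally identifiable.
\end{lemma}

\begin{proof}
Let $(Q,R)\in\mathcal W_\eta(1,1)$. Put $\gamma:=Q/R-1$ and $b:=\dot R/R-\eps\gamma$. Both are $O(\eta)$, uniformly in $s$. With $z=Z(\zeta)$ and $P=R\phi/(1-\eps\phi)$, equation \eqref{scalar} becomes
$$\dot\phi=(1-\eps\phi)\Big[(\phi-\zeta)\Big(\phi+\frac1\zeta\Big)-b\phi-\gamma\Big].$$
Write $\phi=\zeta+\psi$, and denote the right side by $\Phi(s,\psi)$. If $|\psi|,|b|,|\gamma|\le\eta_1\le1$, then
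\begin{equation}\label{Phi}
|\partial_\psi\Phi-\omega|\le C\Big(\frac{|\psi|}{|\zeta|}+\eta_1(1+|\zeta|)\Big),\qquad
|\Phi(s,0)|\le C\eta(1+|\zeta|^2),
\end{equation}
where $\omega=\omega(\zeta)$ and $C$ depends only on $\eps$.

\emph{Step 1: continuation in $\zeta$.} Note that $\omega(iy)=\eps(y^2-1)+i(y-1/y)$. By Lemma \ref{geometry}, a compact arc in $\mathcal O$ joins the segment $(0,1/(2\eps)]$ to the ray $i[2,\infty)$. For small $c>0$, the segment, the arc and the ray lie in one component $U$ of the open set
$$\big\{\zeta\ne0:\Re\omega(\zeta)>c(|\zeta|^{-1}+|\zeta|^2)\big\}.$$
By \eqref{Phi}, we can choose first $\eta_1$ and then $\eta$ so small that, for $\zeta\in U$ and $|\psi|\le\eta_1$,
$$|\partial_\psi\Phi-\omega|\le\tfrac12\Re\omega,\qquad|\Phi(s,0)|\le\tfrac12\eta_1\Re\omega.$$
Then
$$\psi\longmapsto-\int_s^\infty e^{-\omega(r-s)}\big(\Phi(r,\psi(r))-\omega\psi(r)\big)dr$$
is a $\frac12$-contraction of $\{\sup_s|\psi|\le\eta_1\}$. Its fixed point solves $\dot\psi=\Phi(s,\psi)$, is holomorphic in $\zeta\in U$, and satisfies
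\begin{equation}\label{psi}
\sup_s|\psi|\le\frac{2\sup_s|\Phi(s,0)|}{\Re\omega}\le C\min\{1,|\zeta|\}.
\end{equation}
As $\zeta\downarrow0$, we have $z\to+\infty$ and $P=O(\zeta)$ uniformly. So $P$ is the small solution for small $\zeta>0$.

\emph{Step 2: the initial control weight.} Let a second pair in $\mathcal W_\eta(1,1)$ have the same values. By Remark \ref{blaschke},
$$R(0)\phi(0)\big(1-\eps\widetilde\phi(0)\big)=\widetilde R(0)\widetilde\phi(0)\big(1-\eps\phi(0)\big)$$
for small $\zeta>0$, and hence for all $\zeta\in U$. Divide by $\zeta^2$ and let $\zeta\to i\infty$ along the ray. By \eqref{psi}, we get $R(0)=\widetilde R(0)$. It follows that $\widehat\psi(0)=0$ for all $\zeta\in U$.

\emph{Step 3: the Taylor coefficients.} The difference satisfies
$$\frac d{ds}\widehat\psi=\vartheta\widehat\psi-(1-\eps\widetilde\phi)(\widehat b\,\widetilde\phi+\widehat\gamma),\qquad
\vartheta(s):=\int_0^1\partial_\psi\Phi(s,\widetilde\psi+\theta\widehat\psi)d\theta.$$
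Here $\Re\vartheta\ge\frac12\Re\omega$. Since $\widehat\psi$ is bounded and vanishes at $0$,
\begin{equation}\label{orth}
\int_0^\infty\exp\Big(-\int_0^s\vartheta(r)dr\Big)(1-\eps\widetilde\phi)(\widehat b\,\widetilde\phi+\widehat\gamma)\,ds=0,\qquad\zeta\in U.
\end{equation}
By \eqref{Phi} and \eqref{psi}, $|\vartheta-\omega|\le C(1+|\zeta|)$. So, both as $\zeta\downarrow0$ and as $\zeta\to i\infty$, we have $\Re\omega\to\infty$ and $\vartheta/\Re\omega\to1$ uniformly in $s$.

Suppose that $(\widehat b,\widehat\gamma)\not\equiv0$. By analyticity, $(\widehat b,\widehat\gamma)(s)=s^j(b_j,\gamma_j)+o(s^j)$ as $s\downarrow0$, for some $j\ge0$ and $(b_j,\gamma_j)\ne(0,0)$. By boundedness, $|\widehat b|+|\widehat\gamma|\le Cs^j$ for all $s\ge0$. In \eqref{orth}, substitute $s=\tau/\Re\omega$ and multiply by $(\Re\omega)^{j+1}$. As $\zeta\downarrow0$, we have $\widetilde\phi\to0$ uniformly, and dominated convergence gives $j!\,\gamma_j=0$. As $\zeta\to i\infty$, we have $\widetilde\phi/\zeta\to1$ uniformly. Dividing also by $\zeta^2$, we get $-\eps\,j!\,b_j=0$. This is a contradiction.

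Thus $Q/R=\widetilde Q/\widetilde R$, and $R,\widetilde R$ have the same logarithmic derivative. By Step 2, the two pairs coincide.
\end{proof}

\begin{lemma}\label{super}
Let $\eps>\eps_*$. For every continuous $R$ with $\sup|R-1|$ small enough, there is a continuous $Q$ with $\sup|Q-1|\le C\sup|R-1|$ such that $(Q,R)$ and $(1,1)$ have the same values. If $R$ is constant, then $Q$ can be taken real analytic on $[0,\infty)$.
\end{lemma}

\begin{proof}
Put $v:=R-1$, $z=Z(\zeta)$, $P=p(\zeta)+\Delta$ and $\chi:=1-\eps\zeta$. Use the identity
$$\frac{P^2}{R+\eps P}=2\zeta P-\zeta^2(R+\eps P)+\frac{(\chi P-\zeta R)^2}{R+\eps P},$$
together with $\omega p=1+\zeta^2$ and $1+\eps p=1/\chi$. Equation \eqref{scalar} becomes
\begin{equation}\label{Delta}
\dot\Delta=\omega(\zeta)\Delta-(Q-1)+\mathcal N(v,\zeta,\Delta),\qquad
\mathcal N(v,\zeta,\Delta):=-\zeta^2v+\frac{\chi(\chi\Delta-\zeta v)^2}{1+\chi(v+\eps\Delta)}.
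\end{equation}
We take $\zeta=\zeta(w)$ from Lemma \ref{geometry}, and seek $\Delta$ as a Laplace transform in $w$ which vanishes at $s=0$.

\emph{Step 1: a convolution algebra.} Choose $c>0$ and a positively oriented circle around $\mathbb D$ which lies in $\Re w\le-2c$. Integrating over this circle, define
$$k(\alpha):=\frac1{2\pi i}\oint e^{w\alpha}\zeta(w)dw.$$
This function is entire and is real on $\R$. By Cauchy's formula outside the circle, $\int_0^\infty e^{-w\alpha}k(\alpha)d\alpha=\zeta(w)$ for $w>0$.

For $s\in\mathbb C$, let $\varrho(s):=\operatorname{dist}(s,[0,\infty))$. This function is subadditive and positively homogeneous. Fix $\sigma\in\{0,1\}$ and put
$$\mathcal D:=\{(s,\alpha)\in\mathbb C^2:\varrho(s)+\varrho(\alpha)\le\sigma\}.$$
We use $\sigma=0$ for continuous $R$, and $\sigma=1$ for constant $R$. Consider functions which are continuous on $\mathcal D$, holomorphic in its interior (which is empty for $\sigma=0$), and real on $[0,\infty)^2$. Let $\mathcal X_0$ consist of the bounded ones that depend only on $s$, with the supremum norm. Let $\mathcal X$ consist of those with
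$$\|f\|:=8\sup_{\mathcal D}e^{c|\alpha|}(1+|\alpha|)^2|f(s,\alpha)|<\infty.$$
Then $k\in\mathcal X$, since $|k(\alpha)|\le Ce^{-2c|\alpha|}$ when $\varrho(\alpha)\le1$.

Elements of $\mathcal X$ are multiplied by convolution in the second variable, along the segment $[0,\alpha]$. Elements of $\mathcal X_0$ act by pointwise multiplication. Since
$$\int_0^y(1+\tau)^{-2}(1+y-\tau)^{-2}d\tau\le8(1+y)^{-2},$$
the space $\mathcal X_0\oplus\mathcal X$ is a commutative Banach algebra with unit, and $\mathcal X$ is an ideal in it. For $s\ge0$ and $w>0$, the map
$$\mathsf L_{s,w}(f_0\oplus f):=f_0(s)+\int_0^\infty e^{-w\alpha}f(s,\alpha)d\alpha$$
is a unital homomorphism into $\R$, and $\mathsf L_{s,w}k=\zeta(w)$.

\emph{Step 2: a fixed point.} For $f\in\mathcal X$, put
$$(\mathcal If)(s,\alpha):=s\int_0^1f\big(\theta s,\alpha+(1-\theta)s\big)d\theta.$$
The argument of $f$ stays in $\mathcal D$, and it stays in the interior if $(s,\alpha)$ is interior. On $\mathcal D$ we have $|\alpha+(1-\theta)s|\ge|\alpha|+(1-\theta)|s|-2$. Hence $\mathcal I$ is a bounded operator on $\mathcal X$, with norm at most $9e^{2c}/c$.

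For small $v\in\mathcal X_0$ and $a\in\mathcal X$, evaluate $\mathcal N(v,k,a)$ in the algebra. The result belongs to $\mathcal X$ and has norm at most $C(\|v\|+\|a\|^2)$. Its derivative in $a$ has norm at most $C(\|v\|+\|a\|)$. By the contraction principle, for small $v$ the equation
$$a=\mathcal I\,\mathcal N(v,k,a)$$
has a solution with $\|a\|\le C\|v\|$. Define
$$Q(s):=1+a(s,0),\qquad\Delta(s,w):=\mathsf L_{s,w}a.$$
Then $Q$ is continuous and obeys the stated bound. For $\sigma=1$, it is real analytic on $[0,\infty)$.

\emph{Step 3: verification.} Let $f=\mathcal N(v,k,a)$. For $s\ge0$ and $w>0$,
$$e^{-ws}\Delta(s,w)=\int_0^s\int_s^\infty e^{-w\tau}f(r,\tau-r)\,d\tau\,dr.$$
So $\Delta(0,w)=0$, and differentiation gives $\dot\Delta=w\Delta-a(s,0)+\mathsf L_{s,w}f$. Since $\mathsf L_{s,w}$ is a homomorphism, this is \eqref{Delta} with $\zeta=\zeta(w)$. Also $\sup_s|\Delta|\le\|a\|/w$. As $w\to+\infty$, we have $Z(\zeta(w))\to+\infty$, and $P=p(\zeta(w))+\Delta$ tends uniformly to zero. Thus $P$ is the small solution for $(Q,R)$. At $s=0$ it equals $p(\zeta(w))$, the small solution for $(1,1)$. The values therefore agree for all sufficiently negative $K$.
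\end{proof}

We now return to the original variables.

\begin{theorem}\label{T3}
Assume {\rm(H$_3$)}.

{\rm(i)} The pair $(Q_0,R_0)$ is locally identifiable if and only if
$$\frac{\delta^2Q_0}{\beta^2R_0}<\frac{71+17\sqrt{17}}{64}.$$

{\rm(ii)} Suppose that the strict reverse inequality holds. Then, for every continuous $R$ with $\sup|R-R_0|$ small enough, there is exactly one bounded continuous $Q\ge0$ on $[t,\infty)$ such that $(Q,R)$ and $(Q_0,R_0)$ have the same $V^K(\cdot)$ for all $K<\kappa$. It satisfies $\sup|Q-Q_0|\le C\sup|R-R_0|$.
\end{theorem}

\begin{proof}
If $\eps=0$, then (H$_2$) holds on $\mathcal W_\eta(Q_0,R_0)$, and Theorem \ref{T2} applies. If $0<\eps<\eps_*$, use Lemma \ref{sub}. If $\eps>\eps_*$, apply Lemma \ref{super} with a constant $R\ne R_0$ close to $R_0$. It gives, in every $\mathcal W_\eta(Q_0,R_0)$, another pair with the same values as $(Q_0,R_0)$. If $\eps=\eps_*$, then $\mathcal W_\eta(Q_0,R_0)$ contains $\mathcal W_{\eta/2}(Q_0+\eta/2,R_0)$. The centre of the latter set lies strictly above the threshold, so uniqueness fails again. This proves (i).

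In (ii), existence follows from Lemma \ref{super} and Remark \ref{blaschke}, and uniqueness from Theorem \ref{T1}.
\end{proof}

For $0<\eps<\eps_*$, our uniqueness result is local and uses analyticity. We do not know whether it holds for all smooth weights near $(Q_0,R_0)$. We end with an example which compares the three cases and shows the role of the cross terms.

\begin{example}
Let $n=m=1$, with no mean-field terms. First take $dx=u\,ds$ and $S=0$, so that $\kappa=0$. If $R=1$ and $x$ is optimal, then $y=e^{Ks}x$ solves $-\ddot y+Qy=-K^2y$, and $P=K-\dot y/y$. So the value gives the Weyl function of the potential $Q$, and Theorem \ref{T1}(iii) reduces to Simon's theorem for bounded nonnegative potentials. If $R$ is unknown too, Theorem \ref{T2} shows that the single function
$$K\longmapsto\inf_{x(t)=1}\int_t^\infty e^{2Ks}\big(Q(s)x(s)^2+R(s)\dot x(s)^2\big)ds,$$
given on any open interval of negative $K$, determines both a bounded $Q\gg0$ and a bounded Lipschitz $R\gg0$.

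This fails if an unknown cross term is allowed. Let $\theta(\cdot)>0$ be smooth, with $\theta(t)=1$ and with $\theta,1/\theta,\dot\theta$ bounded. Take
$$Q=\theta^2+\dot\theta^2,\qquad S=\theta\dot\theta,\qquad R=\theta^2.$$
The running cost is $(\theta x)^2+(\frac d{ds}(\theta x))^2$, and $u\mapsto\theta u+\dot\theta x$ is a bijection of the admissible controls. So $V^K$ does not depend on $\theta$.

Finally, take $S=0$ again, and consider either of the equations
$$dx=u\,ds+u\,dW(s),\qquad dx=u\,d\mathsf N(s),$$
where $\mathsf N$ is a Poisson process of rate one. In both cases $\beta=\delta=1$. By Theorem \ref{T3}, the running cost $2x^2+u^2$ is locally identifiable, while $3x^2+u^2$ is not. For every constant $R$ close to $1$, some cost $Q(s)x^2+Ru^2$ has exactly the same value as $3x^2+u^2$, for every initial state and every $K<0$.
\end{example}

\end{document}
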